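# Model Predictive Control and Distributional Robustness for Rewards Convex in the Noise: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Keehan, Philpott and Anderson showed that model predictive control with a mean forecast solves a distributionally robust dynamic program. Their theorem assumes deterministic dynamics and constraints, a stage reward that is convex in the noise, and an ambiguity set whose members share one mean and include the point mass at that mean. We give a simpler proof. Any real-valued solution of either recursion is a supremum of convex functions of the noise, so Jensen's inequality turns each recursion into the other. This yields both implications at once and needs no topology on the states. When the reward is bounded in the states for each value of the noise, as it is under their assumptions, a common solution can be written down without a fixed-point theorem.

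Keywords: model predictive control, distributionally robust optimization, dynamic programming, Jensen's inequality

## 1 Introduction

A simple way to control a stochastic system is to replace all future noise by its mean, solve the resulting deterministic problem, and apply the first decision. This is a basic form of *model predictive control* (MPC). In *distributionally robust optimization* (DRO) one plans instead against the least favourable distribution in an ambiguity set. Keehan, Philpott and Anderson [4, Theorem 1] proved that the two methods have the same value function when the dynamics and constraints are deterministic, the reward is convex in the noise, and the ambiguity set fixes the mean and contains the point mass there.

The underlying inequality is classical. Jensen's bound in stochastic programming goes back to Madansky [6], and minimax stochastic programs with moment constraints to Žáčková [10]; see [7, Section 2.2] for a recent account of the extremal role of the point mass. Delage, Arroyo and Ye [2] showed that the mean-value solution is distributionally robust for two-stage programs with uncertain costs. Bäuerle and Glauner [1] use the convex order to study ambiguity sets in robust Markov decision processes.

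The closest work consists of two arguments by the original authors. The proof in [4] passes from the DRO recursion to the MPC recursion through a chain of inequalities, and takes existence from dynamic programming theory. The later version [5] treats bounded costs and goes in the opposite direction. It obtains the shape of the value function from a contraction that preserves a closed set of functions. This leads us to ask:

> How much dynamic programming theory does the equivalence need?

In the setting of [4] it needs none. In both recursions the continuation value is a constant as far as the current noise is concerned. Every solution is therefore convex in that noise, whatever the continuation value may be, and the classical inequality finishes the proof. The individual facts we use are standard, and the preservation of convexity by suprema also underlies [5, Proposition 1]. The simplification comes from applying that fact directly to the two equations.

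Section 2 states the recursions and proves the theorem. Section 3 compares the proof with the earlier ones, and Section 4 discusses its scope.

## 2 Two recursions for stochastic optimal control

A controller in state $x\in\mathcal X$ observes the noise $\xi\in\Xi$, chooses the next state $y\in\mathcal Y(x)$, and earns a reward $C(x,y,\xi)\in\mathbb R$. Rewards are discounted by a factor $\beta\in(0,1)$. As in [4], tildes mark random variables and superscripts on states mark time. We write $\delta_\mu$ for the point mass at $\mu$, and $\|\cdot\|$ for the supremum norm over $\mathcal X$.

**Assumption 1.**

(i) *The set $\mathcal X$ is non-empty, and each $\mathcal Y(x)$ is a non-empty subset of $\mathcal X$.*

(ii) *The set $\Xi\subseteq\mathbb R^m$ is open and convex, and $C(x,y,\cdot)$ is convex for all $x,y\in\mathcal X$.*

(iii) *The ambiguity set $\mathcal P$ consists of Borel probability distributions on $\Xi$ with a common mean $\mu\in\Xi$, and $\delta_\mu\in\mathcal P$.*

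These conditions all hold in [4, Theorem 1]. There $\mu$ is the mean of the true noise distribution, and convexity of $\Xi$ is implicit in that of $C(x,y,\cdot)$. That theorem also imposes the following.

**Assumption 2.** *The set $\mathcal X$ is a compact convex subset of a Euclidean space, $\mathcal Y$ is continuous with compact values, and $C$ is continuous.*

The MPC recursion is

$$V(x,\xi)=\sup_{y\in\mathcal Y(x)}\big\{C(x,y,\xi)+\beta V(y,\mu)\big\},\tag{1}$$

and the DRO recursion is

$$V(x,\xi)=\sup_{y\in\mathcal Y(x)}\Big\{C(x,y,\xi)+\beta\inf_{Q\in\mathcal P}\mathbb E_Q\big[V(y,\tilde\xi)\big]\Big\}.\tag{2}$$

A *solution* is a function $V:\mathcal X\times\Xi\to\mathbb R$ that satisfies the equation at every point. For (2) this includes the requirement that the expectations exist, possibly with infinite values.

We use Jensen's inequality in the form

$$\inf_{Q\in\mathcal P}\mathbb E_Q\big[f(\tilde\xi)\big]=f(\mu)\qquad\text{for every convex } f:\Xi\to\mathbb R.\tag{3}$$

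To recall why this holds, a finite convex function on an open convex set is continuous and has a subgradient at every point [8, Theorems 10.1 and 23.4]. So $f(\xi)\ge f(\mu)+g^\top(\xi-\mu)$ for some vector $g$. Integrating shows that $\mathbb E_Q[f(\tilde\xi)]$ exists and is at least $f(\mu)$, and $Q=\delta_\mu$ gives equality.

### 2.1 Equivalence of the recursions

**Theorem 1.** *Let Assumption 1 hold.*

(i) *The recursions (1) and (2) have the same solutions. For each solution the expressions in braces are equal, so the recursions also have the same optimal controls.*

(ii) *If $C(\cdot,\cdot,\xi)$ is bounded for each $\xi\in\Xi$, as it is under Assumption 2, then there is exactly one solution $V_*$ for which $V_*(\cdot,\mu)$ is bounded.*

*Proof.* (i) Let $V$ solve either recursion. That recursion expresses $V(x,\cdot)$ as a supremum of functions of the form $C(x,y,\cdot)+\text{constant}$, so $V(x,\cdot)$ is convex for every $x$.[^1] By (3),

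$$\inf_{Q\in\mathcal P}\mathbb E_Q\big[V(y,\tilde\xi)\big]=V(y,\mu)\qquad\text{for all } y\in\mathcal X.$$

Hence the expressions in braces in (1) and (2) are equal, and $V$ solves both recursions.

(ii) Define

$$v(x)=\sup\Big\{\sum_{t=0}^\infty\beta^tC(x^t,x^{t+1},\mu)\;:\;x^0=x,\ x^{t+1}\in\mathcal Y(x^t)\text{ for all }t\Big\},$$

$$V_*(x,\xi)=\sup_{y\in\mathcal Y(x)}\big\{C(x,y,\xi)+\beta v(y)\big\}.\tag{4}$$

The bounds on $C$ make $v$ bounded and $V_*$ finite. A feasible path from $x$ is a step to some $y\in\mathcal Y(x)$ followed by a feasible path from $y$, so $v(x)=V_*(x,\mu)$. Substituting this into (4) gives (1).

If $V$ also solves (1) and $d=\|V(\cdot,\mu)-v\|$ is finite, then comparing (1) with (4) gives $|V-V_*|\le\beta d$ everywhere. Taking $\xi=\mu$ yields $d\le\beta d$. Thus $d=0$ and $V=V_*$. □

[^1]: In (2) no constant is $+\infty$, because $\delta_\mu\in\mathcal P$. Any terms with constant $-\infty$ can be dropped from the supremum, because $V$ is real-valued.

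Theorem 1 contains [4, Theorem 1], including the existence of a common solution and the agreement of the policies. Part (ii) is the usual deterministic principle of optimality [9, Section 4.1], written out so that existence does not rest on a citation.

### 2.2 Continuity of the common solution

In [4] the value function is singled out by continuity. Theorem 1 already shows that the two recursions have the same continuous solutions. For completeness we check that $V_*$ is the function meant there. This is a standard property of (1) and plays no part in the equivalence.

We use Berge's maximum theorem [9, Theorem 3.6]: on subsets of Euclidean spaces, if $F$ is a continuous real function and $\Gamma$ is a continuous correspondence with non-empty compact values, then $\sup_{y\in\Gamma(z)}F(z,y)$ is attained and is continuous in $z$.

**Proposition 2.** *Under Assumptions 1 and 2, $V_*$ is the unique continuous solution of each of (1) and (2), and for this solution the suprema are attained.*

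*Proof.* Let $v_0=0$ and $v_{n+1}(x)=\sup_{y\in\mathcal Y(x)}\{C(x,y,\mu)+\beta v_n(y)\}$. Each $v_n$ is continuous by the maximum theorem. Comparison with (4) at $\xi=\mu$ gives $\|v_{n+1}-v\|\le\beta\|v_n-v\|$, so $v$ is a uniform limit of continuous functions. The maximum theorem applied to (4) now gives continuity of $V_*$ and attainment. Finally, any continuous solution is bounded on the compact set $\mathcal X\times\{\mu\}$, so it equals $V_*$ by Theorem 1. □

## 3 Comparing proofs

The proof in [4] starts with a solution of (2) and substitutes the recursion inside an expectation. It exchanges the expectation with the supremum, applies Jensen's inequality to the reward, and reassembles the recursion at $\mu$. This shows that the solution satisfies (1). Existence for (1) is then taken from [9, Chapter 9], which rests on Banach's fixed-point theorem and the maximum theorem. Transferring existence back to (2) requires the converse implication. That step is not written out, although a second use of the same chain would supply it.

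The route set out in [5, Section 3] is stated for costs, so concavity replaces convexity. It introduces the MPC Bellman operator on the space of bounded continuous functions, and uses the facts that this operator maps the space to itself, is a contraction, and preserves a closed set of functions concave in the noise. The fixed point must then lie in that set, and Jensen's inequality shows that it solves the DRO recursion. This framework also accommodates some noise-dependent constraints. However, its boundedness assumption excludes rewards allowed in [4], such as revenue that is linear in an unbounded price.

Our proof of the equivalence has two steps: read convexity from the equation, and apply (3). It replaces the chain of inequalities in [4] and supplies the converse in the same three sentences. It also dispenses with the function space, the operator and the invariant set of [5]. Neither part of Theorem 1 uses a fixed-point theorem or the maximum theorem.

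The conclusion also covers solutions that a contraction argument on bounded functions does not reach. For example, take $\mathcal X=[0,1]$, $\mathcal Y(x)=\{\beta x\}$ and $C=0$, which satisfy Assumption 2. For every $a\in\mathbb R$, the function

$$V(x,\xi)=\begin{cases}a/x&\text{if }x>0,\\0&\text{if }x=0\end{cases}$$

solves (1). Theorem 1(i) applies to all of these functions, and part (ii) selects $a=0$.

## 4 Discussion

We have shown that, under Assumption 1, the MPC and DRO recursions agree because each forces its own solutions to be convex in the noise. Compactness and continuity are relevant only to the existence and regularity of a distinguished solution.

Two variants of Theorem 1(i) have the same proof. First, (3) is applied to one next state $y$ at a time, so $\mathcal P$ and $\mu$ may depend on $y$. Including the stage number in the state then covers the stage-dependent distributions mentioned in [4], and adding an absorbing state with zero reward covers finite horizons. Second, Jensen's inequality holds for Borel convex functions on any convex Borel subset of $\mathbb R^m$ [3, Section 10.2]. Openness of $\Xi$ can therefore be dropped for such sets if solutions are required to be Borel in $\xi$. After a change of sign, this includes the setting of [5, Proposition 1].

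The argument does rely on $\mathcal Y(x)$ being independent of the noise. Otherwise the supremum ranges over a set that varies with $\xi$, and it need not be convex. We make no claim about that case, which lies outside [4, Theorem 1] and is where the invariant sets of [5] remain useful.
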